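# Games with dependent elliptical joint chance constraints: rigidity of the copula model and Nash equilibria down to level one half

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider games with concave payoffs in which each player faces a joint chance constraint with elliptical rows, and the copula of the constraints does not depend on the player's decision. For Archimedean copulas, a Nash equilibrium was known to exist above a confidence threshold which tends to one as the means grow. We show that a decision-independent copula forces correlated rows to have proportional scale matrices. For Archimedean copulas, correlated rows and unimodal marginals, an equilibrium therefore exists at every level in $[1/2,1]$ at which the feasible sets are nonempty.

We then study which copulas the model allows when the decisions span at least two dimensions. If the rows have exponential moments, the only possible strict Archimedean copulas are the product and the bivariate Frank copulas. For nonnegative decisions and rows that are normal, or Student with non-integer degrees of freedom, we characterize the possible smooth copulas near the product by a moment condition. For Frank-dependent Student rows with $\nu$ degrees of freedom, the equilibrium result holds for $\nu\ge1$ and fails for every $\nu<1$.

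**Keywords** Chance-constrained game · Elliptical distribution · Nash equilibrium · Archimedean copula · Radon transform

**Mathematics Subject Classification** 90C15 · 91A10 · 62H05 · 44A12

## 1 Introduction

The classical existence theorems for pure Nash equilibria [3, 6] require convex strategy sets. Chance constraints have been used in games to model random payoffs [17] and random restrictions on strategies [18]. An individual constraint with an elliptical row is convex at every level $\alpha\ge1/2$, but a joint constraint need not be. Prékopa [16] proved convexity at these levels for normal matrices whose covariance and cross-covariance blocks are all proportional. Without such structure, convexity is usually established only above a threshold that depends on the data [8, 10, 20]. This approach gives equilibria in games with independent rows [14, 15].

To allow dependence, Cheng, Houda and Lisser [1] assumed that the constraints have an Archimedean copula which is the same for all decisions. Under this assumption, Nguyen, Lisser and Singh [13] proved that an equilibrium exists at sufficiently high levels. Their threshold is at least $F(\|\mu\|/\sqrt{\lambda_{\min}})$ for each row, where $\mu$ is the location, $\lambda_{\min}$ is the least eigenvalue of the scale matrix, and $F$ is the standardized marginal. For a normal row with $\|\mu\|/\sqrt{\lambda_{\min}}=10$, it exceeds $1-10^{-23}$. Later work lets the copula vary with the decision and again obtains thresholds [21].

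Two questions remain. Does the game of [13] have an equilibrium at the levels used in practice? Which random matrices satisfy its copula assumption? We know of no earlier example with positive definite scale matrices, decisions spanning at least two dimensions, and an Archimedean copula other than the product.

In this paper, we show that the two questions are linked. The copula assumption makes certain products of standard deviations polynomial in the decision, and this forces correlated rows to have proportional scale matrices. For correlated rows with unimodal marginals, the threshold of [13] can then be replaced by $1/2$, whatever the means (Theorem 3.1).

The polynomial conditions also limit the model severely. With exponential moments and decisions spanning at least two dimensions, they leave only the product and the bivariate Frank copulas among strict Archimedean copulas (Theorem 4.2). On the other hand, they are the only obstruction for smooth copulas near the product, when decisions are nonnegative and the rows are normal or Student with non-integer $\nu$ (Theorem 4.1). This gives dependent models for Theorem 3.1, including Archimedean ones with any number of rows when $1<\nu<2$. For $\nu<1$ the conditions disappear, and equilibria can fail to exist at all levels near one (Theorem 5.1).

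Once proportionality is known, our convexity argument is essentially Prékopa's [16]. The polynomial conditions are analogues of the Helgason–Ludwig conditions for the Radon transform [7]. The relation between vanishing moments and the decay of back-projections is classical [19], as is the role of moment determinacy in recovering a law from projections [2]. We also use Frank's theorem [5].

Section 2 describes the model, and Section 3 proves the existence theorem. Section 4 studies the possible copulas. Section 5 identifies the critical tail, and Section 6 concludes.

## 2 The model and preliminary results

### 2.1 Chance-constrained game

Player $i\in\{1,\dots,n\}$ has a convex compact set $S^i\subset\mathbb R^{d_i}$ and an expected payoff $p_i(x^1,\dots,x^n)$. Given a random $K_i\times d_i$ matrix $V^i$, a vector $D^i$ and a level $\alpha_i$, the feasible set is
$$S^i_{\alpha_i}=\{x^i\in S^i:\ \mathbb P(V^ix^i\le D^i)\ge\alpha_i\}.$$
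A Nash equilibrium is a feasible profile at which no player has a profitable feasible deviation.

**Assumption 1.** Each $p_i$ is continuous on $\prod_jS^j$ and concave in $x^i$.

We drop the index $i$ when discussing one player. The $k$th row $V_k$ is elliptical, with location $\mu_k$ and positive definite scale matrix $\Sigma_k$. For $x\ne0$, put
$$\sigma_k(x)=\sqrt{x^T\Sigma_kx},\qquad \xi_k(x)=\frac{(V_k-\mu_k)^Tx}{\sigma_k(x)}.$$
The distribution function $F_k$ of $\xi_k(x)$ is symmetric and does not depend on $x$ [4]. As in [13], we take it to be continuous.

**Assumption 2.** There is a copula $C$ such that, for every $x\in S\setminus\{0\}$, the vector $\xi(x)$ has distribution function $H(b)=C(F_1(b_1),\dots,F_K(b_K))$.

We then say that $V$ *realizes* $C$ on $S$, and we write $\xi$ for a vector with law $H$. The assumption of [13] requires in addition that $C$ be strict Archimedean with a 4-monotone inverse generator.

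Elliptical rows remain elliptical when restricted to the linear span of $S$. We therefore assume throughout that **$S$ spans $\mathbb R^d$**.

**Definition 2.1** Two rows belong to the same *class* if their scale matrices are proportional. A multi-index $a\in\mathbb N_0^K$ is *balanced* if $\sum_{k\in B}a_k$ is even for every class $B$. We write $\xi^a=\prod_k\xi_k^{a_k}$.

### 2.2 Basic concepts and known results

A strict Archimedean copula has the form $C(u)=\psi^{-1}(\sum_k\psi(u_k))$, where $\psi$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. For $K\ge2$, the generator $\psi$ is convex, so $C$ is quasi-concave. The bivariate margin determines $\psi$ up to a constant factor [12].

Apart from the product, the families listed in [13] are Clayton, with generator $u^{-\theta}-1$ and $\theta>0$; Gumbel, with $(-\log u)^\theta$ and $\theta>1$; Joe, with $-\log(1-(1-u)^\theta)$ and $\theta>1$; and Frank,
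$$C(u)=-\frac1\theta\log\Big(1-\gamma\prod_ky(u_k)\Big),\qquad \gamma=1-e^{-\theta},\quad y(u)=\frac{1-e^{-\theta u}}{\gamma}.\tag{1}$$
Formula (1) defines a copula for all $K$ if $\theta>0$, and for all $\theta\ne0$ if $K=2$. Its density is smooth on the closed cube and tends to $1$ in every $C^N$ norm as $\theta\to0$.

If $U$ has law $C$, then $\widehat C$ denotes the law of $(1-U_k)_k$. A bivariate copula is *quadrant dependent* if $C(u,v)-uv$ does not change sign. The bivariate members of the four families have this property, and the bivariate Frank copulas satisfy $C=\widehat C$ [12].

**Proposition 2.1** (Hoeffding; see [11]) *Let $X,Y$ have copula $C$ and marginals $F_X,F_Y$. If $X$, $Y$ and $XY$ are integrable, then*
$$\operatorname{Cov}(X,Y)=\iint\big[C(F_X(s),F_Y(t))-F_X(s)F_Y(t)\big]\,ds\,dt.$$

**Proposition 2.2** (Frank [5]) *A bivariate strict Archimedean copula with $C=\widehat C$ is the product or a Frank copula.*

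**Proposition 2.3** ([3, 6]) *Under Assumption 1, the game has a Nash equilibrium if all feasible sets are nonempty, convex and compact.*

## 3 Existence of Nash equilibrium

The first lemma is the source of rigidity. It applies to every copula.

**Lemma 3.1** *Let $d\ge2$ and $a\in\mathbb N_0^K$.*

*(a) If $\prod_k\sigma_k^{a_k}$ agrees on $S$ with a homogeneous polynomial of degree $\sum_ka_k$, then $a$ is balanced.*

*(b) Under Assumption 2, if $a$ is not balanced and $\mathbb E|\xi^a|<\infty$, then $\mathbb E\xi^a=0$.*

*Proof.* (a) Let $P$ be the polynomial. The cone generated by $S$ has nonempty interior, so $P^2=\prod_k(x^T\Sigma_kx)^{a_k}$ as polynomials. A positive definite quadratic form in at least two variables is irreducible over $\mathbb R$, because a linear factor would have a nontrivial zero. By unique factorization, the total exponent of each class is even.

(b) Consider the random homogeneous polynomial $X(x)=\prod_k((V_k-\mu_k)^Tx)^{a_k}$. It is integrable at every point of the cone generated by $S$. Its coefficients are fixed linear combinations of its values at finitely many such points, so they are integrable too. Hence $\mathbb EX(x)$ is a homogeneous polynomial. On $S$ it equals $\mathbb E\xi^a\prod_k\sigma_k(x)^{a_k}$. If $\mathbb E\xi^a\ne0$, part (a) shows that $a$ is balanced. □

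**Lemma 3.2** *Let Assumption 2 hold and let all rows belong to one class. Suppose that $C$ is quasi-concave on $[1/2,1]^K$ and that each $F_k$ is concave on $[0,\infty)$. Then $S_\alpha$ is convex and compact for every $\alpha\in[1/2,1]$.*

*Proof.* Write $\sigma_k=\lambda_k\sigma$ and $s_k(x)=(D_k-\mu_k^Tx)/\lambda_k$. For all $x\in S$, including $x=0$,
$$\mathbb P(Vx\le D)=\mathbb P(\sigma(x)\xi\le s(x)).$$
Concavity and symmetry give $F_k(b)<1/2$ for $b<0$. Thus $s(x)\ge0$ on $S_\alpha$.

The set $\Gamma=\{b\ge0:H(b)\ge\alpha\}$ is convex, since each $F_k$ is concave on $[0,\infty)$ and $C$ is nondecreasing and quasi-concave. Increasing a coordinate preserves membership in $\Gamma$. Put
$$\mathcal G=\{(b,\tau):\tau>0,\ b/\tau\in\Gamma\}\cup\big(\mathbb R^K_+\times\{0\}\big).$$
These two properties of $\Gamma$ make $\mathcal G$ a convex cone. Since $b\ge0$ on $\mathcal G$, decreasing $\tau$ within $[0,\infty)$ also preserves membership.

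A point $x\in S$ is feasible exactly when $(s(x),\sigma(x))\in\mathcal G$. As $s$ is affine and $\sigma$ is convex, $S_\alpha$ is convex. It is closed because $x\mapsto\mathbb P(Vx\le D)$ is upper semicontinuous, by Fatou's lemma. □

We call rows $j\ne k$ *correlated* if $\xi_j\xi_k$ is integrable and has nonzero mean.

**Theorem 3.1** *Let Assumptions 1 and 2 hold. Suppose that, for each player,*

1. *$C$ is quasi-concave on $[1/2,1]^K$, as every Archimedean copula is;*
2. *each $F_k$ is concave on $[0,\infty)$;*
3. *the graph whose edges join correlated rows is connected.*

*Then each player's scale matrices are proportional. The game has a Nash equilibrium for every $\alpha\in[1/2,1]^n$ at which the feasible sets are nonempty.*

*Proof.* Proportionality is automatic if $d=1$. Otherwise, apply Lemma 3.1(b) with $a_j=a_k=1$ and all other entries zero. It shows that correlated rows belong to the same class. By condition 3 there is only one class. Lemma 3.2 and Proposition 2.3 complete the proof. □

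**Remark 3.1** Condition 2 is automatic for rows of dimension at least three. Indeed, $F_k$ is then a marginal of a spherical law in $\mathbb R^3$, and hence a mixture of centered uniform laws.

By Proposition 2.1, condition 3 holds for every non-product Archimedean copula with quadrant dependent bivariate margin, provided that the variances are finite. Finite means suffice if that margin has a bounded density.

**Remark 3.2** Proportionality can be forced even when the generator varies with the decision. Let $K\ge3$, and let the rows have a common marginal $F$ with finite variance. Suppose that the copula of $\xi(x)$ is Archimedean for every $x\in S\setminus\{0\}$. All pairs then have the same covariance $\rho(x)$, and each $B_{jk}=\rho\,\sigma_j\sigma_k$ is a quadratic form. For distinct $j,k,l$, we obtain the polynomial identity $B_{jk}^2\sigma_l^2=B_{jl}^2\sigma_k^2$. Unless $\rho\equiv0$, unique factorization shows that $\Sigma_k$ and $\Sigma_l$ are proportional.

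## 4 Copulas allowed by the model

In this section $d\ge2$ and $K\ge2$. Given the laws of the rows, a copula is *realizable* on a set if some random matrix with those row laws realizes it there. Student rows have a common number $\nu>0$ of degrees of freedom. We put $\nu=\infty$ for normal rows.

### 4.1 A necessary and sufficient condition

Let the rows be all normal or all Student. Choose an odd $m\in\{d,d+1\}$. Let $f$ and $f_m$ be the standard densities of the family on $\mathbb R$ and $\mathbb R^m$, and let $F$ be the distribution function of $f$. The notation $\lesssim$ hides constants depending only on $K,d,\nu$ and the scale matrices.

Call $q=\varphi f$ *regular* if $\varphi$ is smooth and $(1+|s|)^j\varphi^{(j)}(s)$ is bounded for each $j$. Set
$$\|q\|=\max_{j\le m}\sup_s\,(1+|s|)^j|\varphi^{(j)}(s)|.$$
For an integrable function $Q$ on $\mathbb R^m$ and a unit vector $e$, let $Q_e$ be the density of the image of $Q(z)\,dz$ under $z\mapsto e^Tz$.

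**Lemma 4.1** *Let $q$ be regular.*

*(E) If $q$ is even, there is a function $Q$ with $Q_e=q$ for all $e$.*

*(O) If $q$ is odd, there is an $\mathbb R^m$-valued function $W$ with $W_e=e\,q$ for all $e$.*

*(X) Let $\nu$ be finite and not an integer. Suppose that $q$ is even or odd, and that $\int s^jq=0$ for $0\le j\le\lfloor\nu\rfloor$. For every smooth function $\chi$ on the unit sphere with the same parity as $q$, there is a function $Q$ with $Q_e=\chi(e)q$ for all $e$.*

*In each case the function constructed is $\lesssim\|q\|f_m$ in absolute value. In (X), the constant also depends on $\chi$.*

*Proof.* See Appendix A. □

**Theorem 4.1** *Fix normal or Student row laws with arbitrary locations and positive definite scale matrices. There are $N\in\mathbb N$ and $\eta>0$ such that the following holds for every copula $C$ whose density $c$ is smooth on $[0,1]^K$ and satisfies $\|c-1\|_{C^N}\le\eta$.*

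*(a) Suppose that, for each class $B$, the density $c$ is unchanged when all coordinates $u_k$, $k\in B$, are replaced by $1-u_k$. Then $C$ is realizable on $\mathbb R^d$.*

*(b) Let the rows be normal, or let $\nu$ not be an integer. Let $S\subset\mathbb R^d_+$ be convex and span $\mathbb R^d$. Then $C$ is realizable on $S$ if and only if*
$$\mathbb E\xi^a=0\quad\text{for every unbalanced }a\text{ with }\max_ka_k<\nu.\tag{2}$$
*In that case $C$ is realizable on all of $\mathbb R^d_+$.*

*Proof.* Since $c$ is bounded, the moments in (2) are finite. Necessity therefore follows from Lemma 3.1.

For sufficiency, let $J:\mathbb R^m\to\mathbb R^d$ be the coordinate projection. We seek $V_k=\mu_k+\Sigma_k^{1/2}JZ_k$, where each $Z_k$ has density $f_m$. Then
$$\xi_k(x)=e_k(x)^TZ_k,\qquad e_k(x)=J^T\Sigma_k^{1/2}x/\sigma_k(x).$$
The unit vector $e_k(x)$ depends only on $x$ and the class of $k$. A *lift* of a function on $\mathbb R^K$ will mean a function on $(\mathbb R^m)^K$ whose image under $(z_k)_k\mapsto(e_k(x)^Tz_k)_k$ is the given function, for every $x$ under consideration.

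*Step 1: expansion.* Let $P_l$ be the Legendre polynomials on $[0,1]$, normalized by $P_l(1)=1$. Put $q_l=(P_l\circ F)f$. Then $q_0=f$, the function $q_l$ has the parity of $l$, and $\int q_l=0$ for $l\ge1$. Markov's inequality for derivatives of polynomials gives $\|q_l\|\lesssim(1+l)^{2m}$.

The required density of $\xi$ is
$$\prod_kf(s_k)+\sum_{l\ne0}c_l\prod_kq_{l_k}(s_k),\tag{3}$$
where $c_l$, $l\in\mathbb N_0^K$, are the Legendre coefficients of $c$. The margins of $c$ are uniform, so only indices with at least two nonzero entries occur in the sum.

The symmetric operator $1-\frac d{du}u(1-u)\frac d{du}$ has eigenvalue $1+l+l^2$ on $P_l$. Applying it $m+2$ times in each variable gives
$$\sum_{l\ne0}|c_l|\prod_k(1+l_k)^{2m}\lesssim\|c-1\|_{C^N},\qquad N=2K(m+2).\tag{4}$$

*Step 2: balanced terms.* If $l$ is balanced, the odd factors of $\prod_kq_{l_k}$ can be paired within classes. Replace each even factor by its function from (E). Replace each pair $j,k$ of odd factors by the inner product $W^{(j)}(z_j)^TW^{(k)}(z_k)$ of their functions from (O). Since $e_j(x)^Te_k(x)=1$, the resulting product is a lift for all $x\ne0$. In case (a), all nonzero terms are balanced.

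*Step 3: unbalanced terms.* Assume (2), and let $q^*$ be the sum of the unbalanced terms in (3). The integral of $s^a\prod_kq_{l_k}$ vanishes unless $a_k\equiv l_k\pmod 2$ for every $k$. Hence the $a$th moment of $q^*$ is zero for balanced $a$ and equals $\mathbb E\xi^a$ for unbalanced $a$. Thus all moments of $q^*$ with $\max_ka_k<\nu$ vanish.

For normal rows, this gives $q^*=0$, because polynomials are dense in Gaussian $L^2$.

For Student rows, put $M=\lfloor\nu\rfloor$. Choose $\omega_1,\dots,\omega_M\in C_c^\infty(\mathbb R)$ such that $\omega_j$ has the parity of $j$ and $\int s^r\omega_j=\delta_{rj}$ for $0\le r\le M$. Let $\Pi q$ be the unique element of $\operatorname{span}\{f,\omega_1,\dots,\omega_M\}$ with the same moments of orders $0,\dots,M$ as $q$. This map fixes $f$, preserves parity and integrals, and satisfies $\|\Pi q\|\lesssim\|q\|$.

The vanishing moments give $\Pi^{\otimes K}q^*=0$. Telescoping yields
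$$q^*=\sum_{l\text{ unbalanced}}c_l\sum_{j=1}^K\Big(\prod_{k<j}\Pi q_{l_k}(s_k)\Big)\,(q_{l_j}-\Pi q_{l_j})(s_j)\,\prod_{k>j}q_{l_k}(s_k).\tag{5}$$
Fix one product in (5), and let $O$ be the set of indices $k\ne j$ with $l_k$ odd. Use (E) for the even factors with $k\ne j$. For $k\in O$, use $w_k^TW$, where $W$ comes from (O) and $w_k=J^T\Sigma_k^{-1/2}\mathbf 1$. On projection, this factor acquires the multiplier
$$\beta_k(x)=w_k^Te_k(x)=\mathbf 1^Tx/\sigma_k(x),$$
which is positive on $\mathbb R^d_+\setminus\{0\}$.

We cancel these multipliers with the $j$th factor, to which (X) applies. The set $e_j(\mathbb R^d_+\setminus\{0\})$ is a compact subset of the open hemisphere $\{w_j^Te>0\}$. On this hemisphere, the function
$$e\longmapsto\prod_{k\in O}\beta_k(\Sigma_j^{-1/2}Je)^{-1}$$
is smooth. Multiply it by a cutoff which equals one on the compact set, and extend it to the sphere with the parity of $l_j$. The result $\chi$ satisfies $\chi(e_j(x))=\prod_{k\in O}\beta_k(x)^{-1}$. We thus obtain a lift for all $x\in\mathbb R^d_+\setminus\{0\}$. Only finitely many functions $\chi$ are needed.

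*Step 4: positivity and row laws.* Add all these lifts, with their coefficients, to $\prod_kf_m(z_k)$. By Lemma 4.1 and (4), the added part is $\lesssim\|c-1\|_{C^N}\prod_kf_m(z_k)$. The total is therefore nonnegative when $\eta$ is small.

Each added term is a finite sum of products in which at least two factors have integral zero. It vanishes on integrating out all variables but one. The total is thus a probability density with all $K$ marginals equal to $f_m$. By construction, $\xi(x)$ has density (3). □

### 4.2 Archimedean copulas

We need two further obstructions.

**Lemma 4.2** *Let $V$ realize a Frank copula on $S$. Suppose that the rows have finite means or are all Cauchy. For $j\in\{2,3\}$ with $j\le K$, the multi-index consisting of $j$ ones followed by zeros is balanced.*

*Proof.* See Appendix B. □

**Lemma 4.3** *With Student rows, no Clayton, Gumbel or Joe copula other than the product is realizable on $S$.*

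*Proof.* See Appendix C. □

**Theorem 4.2** *Let $d\ge2$, and let $V$ realize on $S$ a strict Archimedean copula $C$ other than the product.*

*(a) If $\mathbb Ee^{t|\xi_k|}<\infty$ for some $t>0$ and all $k$, then $C$ is a Frank copula.*

*(b) If the rows are Student, then $C$ is not a Clayton, Gumbel or Joe copula.*

*(c) If $C$ is a Frank copula and the rows have finite means or are all Cauchy, then $K=2$ and the two scale matrices are proportional.*

*Conversely, the following copulas are realizable.*

*(d) For two normal or Student rows with proportional scale matrices, every Frank copula with sufficiently small $|\theta|$ is realizable on $\mathbb R^d$.*

*(e) For any number of Student rows with $\nu<1$ and any positive definite scale matrices, every Frank copula with sufficiently small $\theta>0$ is realizable on $\mathbb R^d_+$.*

*Proof.* A multi-index with odd sum is unbalanced. Under the hypothesis of (a), Lemma 3.1 therefore shows that $\xi$ and $-\xi$ have the same moments. Exponential integrability implies that they have the same law. The marginals are symmetric, so $C=\widehat C$. By Proposition 2.2, the bivariate margin is the product or a Frank copula. This margin determines the generator, which proves (a).

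Part (b) is Lemma 4.3. For (c), Lemma 4.2 with $j=3$ excludes $K\ge3$, and $j=2$ gives proportionality. Part (d) follows from Theorem 4.1(a). Part (e) follows from Theorem 4.1(b), since condition (2) is empty when $\nu<1$. □

Table 1 summarizes the result.

**Table 1** Realizability of non-product copulas for $d\ge2$ and $S\subset\mathbb R^d_+$. Each case listed under "Frank" occurs for small $\theta>0$.

| Rows | Frank | Clayton, Gumbel, Joe |
|---|---|---|
| Normal | only $K=2$, with proportional scales | never |
| Student, $\nu\ge1$ | only $K=2$, with proportional scales | never |
| Student, $\nu<1$ | any $K$, any scales | never |

Outside these families, polynomial tails allow Archimedean models with arbitrarily many correlated rows.

**Corollary 4.1** *Take any $K\ge2$ Student rows with $1<\nu<2$ and proportional scale matrices. For every sufficiently small $\tau\ne0$, there is a strict Archimedean copula, with 4-monotone inverse generator, which is realizable on $\mathbb R^d_+$ and has $\mathbb E\xi_j\xi_k=\tau$ for all $j\ne k$.*

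*Proof.* For small $w=(w_2,\dots,w_K)$, put $w_1=1-\sum_{r\ge2}w_r$ and $G_w(z)=\sum_{r=1}^Kw_rz^r$. This is an increasing diffeomorphism of $[0,1]$. The function
$$C_w(u)=G_w\Big(\prod_kG_w^{-1}(u_k)\Big)$$
has a smooth mixed derivative which tends to $1$ in every $C^N$ norm as $w\to0$. Hence $C_w$ is a copula for small $w$. It is strict Archimedean with inverse generator $G_w(e^{-s})$, which is 4-monotone for small $w$.

For $2\le j\le K$,
$$\mathbb E\,\xi_1\cdots\xi_j=\sum_{r=1}^Kw_r\,b_r(w)^j,\qquad b_r(w)=\int_0^1F^{-1}(u)\,d\big(G_w^{-1}(u)^r\big).$$
The functions $b_r$ are smooth because $F^{-1}$ is integrable. The number $b_r(0)$ is the expected maximum of $r$ independent variables with law $F$. Thus $0=b_1(0)<b_2(0)<\dots<b_K(0)$.

The Jacobian of these $K-1$ moments at $w=0$ is the invertible Vandermonde-type matrix $(b_r(0)^j)_{2\le j,r\le K}$. By the inverse function theorem, we can make the moment with $j=2$ equal to $\tau$ and all the others zero. Condition (2) concerns only products of an odd number of distinct coordinates, so it holds. Theorem 4.1(b) applies. □

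These matrices, and those of Theorem 4.2(d), satisfy conditions 1–3 of Theorem 3.1, apart from the integrability in condition 3 when $\nu\le1$.

## 5 The critical tail

**Theorem 5.1**

*(a) Let Assumptions 1 and 2 hold. Suppose that each player's constraint is of one of two types:*

- *the rows have exponential moments, each $F_k$ is concave on $[0,\infty)$, and $C$ is a non-product strict Archimedean copula;*
- *the rows are Student with $\nu\ge1$, and $C$ is a non-product Frank, Clayton, Gumbel or Joe copula.*

*Then a Nash equilibrium exists for every $\alpha\in[1/2,1]^n$ at which the feasible sets are nonempty.*

*(b) For every $\nu\in(0,1)$, there is a two-player zero-sum game satisfying Assumptions 1 and 2 with the following properties. Player 1 has two Student rows with a Frank copula, and the constraint of player 2 is inactive. For every $\alpha_1<1$ sufficiently close to one, the feasible sets are nonempty and there is no Nash equilibrium.*

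*Proof.* (a) Each player's rows belong to one class. This is trivial for $d=1$ and follows from Theorem 4.2 for $d\ge2$. Apply Lemma 3.2 and Proposition 2.3.

(b) Choose $\varepsilon>0$ with $1+\varepsilon^\nu<2^{1-\nu}$. Give player 1 the set $[0,1]^2$, zero locations, $D=(1,1)$, and
$$\Sigma_1=\operatorname{diag}(1,\varepsilon^2),\qquad\Sigma_2=\operatorname{diag}(\varepsilon^2,1).$$
By Theorem 4.2(e), some random matrix with these Student rows realizes a Frank copula with $\theta>0$.

The violation probability $R(x)=1-C(F(1/\sigma_1(x)),F(1/\sigma_2(x)))$ is continuous, symmetric and nondecreasing in $x_1,x_2$. We have $1-F(s)\sim As^{-\nu}$ for some $A>0$, and the copula density is bounded. Therefore, as $t\downarrow0$,
$$R(t,0)\sim At^\nu(1+\varepsilon^\nu),\qquad R(t/2,t/2)\sim At^\nu\,2^{1-\nu}(1+\varepsilon^2)^{\nu/2}.$$
Thus $R(t,0)<R(t/2,t/2)$ for small $t$. Every $\alpha_1<1$ close to one equals $1-R(t,0)$ for such a $t$. At that level, $(t,0)$ and $(0,t)$ are feasible, while every feasible point satisfies $\min(x_1,x_2)<t/2$.

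Player 2 chooses $v\in[0,1]$. Give this player one centered row, a positive right-hand side and $\alpha_2=1/2$, so that the constraint is inactive. Let $p_1=vx_1+(1-v)x_2=-p_2$.

At an equilibrium, optimality for player 2 would give $p_1=\min(x_1,x_2)<t/2$. Optimality for player 1 would give $p_1\ge t\max(v,1-v)\ge t/2$. This is a contradiction. □

## 6 Conclusion

A decision-independent copula constrains the scale matrices as well as the dependence. For correlated unimodal rows with an Archimedean copula, it gives equilibria at all feasible levels $\alpha\ge1/2$. The same rigidity makes the model narrow. With exponential moments and $d\ge2$, the only Archimedean possibility other than the product is a pair of Frank-dependent rows. With Student rows, the Frank model ceases to be rigid exactly when $\nu<1$.

Our results do not improve the threshold of [13] for the product copula, which places no restriction on the scale matrices. The realizability criterion is local, so we have not determined the full range of realizable Frank parameters. Its extension to integer $\nu$ also remains open.

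## Appendices

### Appendix A: Proof of Lemma 4.1

Write $m=2h+1$ and $f(s)=g(s^2)$. For both families, $f_m(z)=(-1/\pi)^hg^{(h)}(|z|^2)$, and
$$(1+r)^{-j}|g^{(h-j)}(r)|\lesssim|g^{(h)}(r)|,\qquad r\ge0,\quad 0\le j\le h.\tag{6}$$

*(E)* Write $\varphi(s)=\tilde\varphi(s^2)$. Differentiating $\tilde\varphi$ amounts to applying $(2s)^{-1}d/ds$ to $\varphi$. Near zero, this operator can be written as $\frac12\int_0^1\varphi''(ts)\,dt$. Consequently,
$$|\tilde\varphi^{(j)}(r)|\lesssim\|q\|(1+r)^{-j},\qquad j\le h.$$
Set $Q(z)=(-1/\pi)^h(\tilde\varphi g)^{(h)}(|z|^2)$. Leibniz's rule and (6) give $|Q|\lesssim\|q\|f_m$. Applying the identity $\int_{\mathbb R^2}G(r+|v|^2)\,dv=\pi\int_r^\infty G$ a total of $h$ times gives $Q_e=q$.

*(O)* The function $\varphi_1(s)=\varphi(s)/s$ is smooth and even. It satisfies $|\varphi_1^{(j)}(s)|\lesssim\|q\|(1+|s|)^{-j-1}$ for $j\le2h$. The preceding construction gives a radial function $Q$ with
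$$Q_e=\varphi_1f,\qquad |Q(z)|\lesssim\|q\|(1+|z|)^{-1}f_m(z).$$
Put $W(z)=zQ(z)$. By radial symmetry, $W_e(s)=s\,e\,Q_e(s)=e\,q(s)$.

*(X)* Let $M=\lfloor\nu\rfloor$ and $G=q^{(m-1)}$. Define
$$Q(z)=\frac{(-1)^h}{2(2\pi)^{m-1}}\int_{\mathbb S^{m-1}}\chi(e)\,G(e^Tz)\,de.$$
We have $|G(s)|\lesssim\|q\|(1+|s|)^{-\nu-m}$, so $|Q|\lesssim\|q\|$. Integration by parts shows that the moments of $G$ vanish up to order $m-1+M$.

For $z=\rho v$ with $|v|=1$, the spherical integral equals $\int\kappa_v(t)G(\rho t)\,dt$. Here $\kappa_v$ vanishes outside $[-1,1]$ and, on that interval,
$$\kappa_v(t)=(1-t^2)^{(m-3)/2}\int_{\mathbb S^{m-1}\cap v^\perp}\chi\big(tv+\sqrt{1-t^2}\,e\big)\,de.$$
This function is bounded, and each of its derivatives is bounded on $[-1/2,1/2]$, uniformly in $v$. Its Taylor polynomial $T_v$ of degree $m-1+M$ at zero therefore satisfies
$$|\kappa_v(t)-T_v(t)|\lesssim\min\big(|t|^{m+M},|t|^{m-1+M}\big),\qquad t\in\mathbb R.$$
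Since $\int T_v(t)G(\rho t)\,dt=0$,
$$|Q(\rho v)|\lesssim\|q\|\,\rho^{-\nu-m}\int_{\mathbb R}\min\big(|t|^{M-\nu},|t|^{M-\nu-1}\big)\,dt.$$
The integral is finite because $-1<M-\nu<0$. Hence $|Q|\lesssim\|q\|f_m$.

Finally, $\hat q$ decreases rapidly and $\hat q(0)=0$. Polar coordinates and the common parity of $\chi$ and $q$ show that $Q$ is the inverse Fourier transform of the continuous integrable function $\zeta\mapsto\chi(\zeta/|\zeta|)\hat q(|\zeta|)$. Thus $\hat Q(te)=\chi(e)\hat q(t)$ for all real $t$, which means that $Q_e=\chi(e)q$. □

### Appendix B: Proof of Lemma 4.2

*Finite means.* The Frank density is bounded, so $\xi_1\cdots\xi_j$ is integrable. By Lemma 3.1, it suffices to show that its mean is nonzero. For $j=2$, this follows from Proposition 2.1.

For $j=3$, let $C_2$ and $C_3$ be the margins of $C$. It is known that $C_3\ne\widehat C_3$ [9], but we need the sign of the difference. Inclusion–exclusion and $C_2=\widehat C_2$ give
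$$\widehat C_3(u)=1-\sum_ku_k+\sum_{k<l}C_2(u_k,u_l)-C_3(\mathbf 1-u).$$
Put $y_k=y(u_k)$, and let $Y_1,Y_2,Y_3$ be the elementary symmetric polynomials in $y_1,y_2,y_3$. Substituting (1) and $y(1-u)=(1-y(u))/(1-\gamma y(u))$, we obtain
$$e^{\theta(\widehat C_3-C_3)}=\frac{(1-\gamma Y_2+\gamma(1+\gamma)Y_3)(1-\gamma Y_3)}{1-\gamma Y_2+\gamma^2Y_1Y_3-\gamma^3Y_3^2}=1+\frac{\gamma^2\prod_ky_k(1-y_k)}{\prod_{k<l}(1-\gamma y_ky_l)}.$$
Thus $\widehat C_3-C_3$ has the sign of $\theta$ throughout $(0,1)^3$.

The vectors $(\xi_1,\xi_2,\xi_3)$ and $-(\xi_1,\xi_2,\xi_3)$ have the same one- and two-dimensional margins. Write $\xi_k=\int(1_{\{\xi_k>s\}}-1_{\{0>s\}})\,ds$, do the same for $-\xi_k$, and apply Fubini's theorem. All terms involving at most two coordinates cancel, leaving
$$2\,\mathbb E\xi_1\xi_2\xi_3=\int_{\mathbb R^3}(\widehat C_3-C_3)\big(F_1(s_1),F_2(s_2),F_3(s_3)\big)\,ds\ne0.$$

*Cauchy rows.* Let $\zeta=\xi_1\cdots\xi_j$, and let $c$ be the density of the $j$-dimensional margin of $C$. Since $c$ is bounded, comparison with independent Cauchy variables gives $T\,\mathbb P(|\zeta|>T)=O(\log^{j-1}T)$. Moreover,
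$$\mathbb E\big[\zeta\,1_{\{|\zeta|\le T\}}\big]=\int_{s>0,\ \prod s_k\le T}\Delta(s)\prod_ks_kf(s_k)\,ds,$$
where
$$\Delta(s)=\sum_{\epsilon\in\{\pm1\}^j}\Big(\prod_k\epsilon_k\Big)\,c\big(F(\epsilon_1s_1),\dots,F(\epsilon_js_j)\big).$$
As $\min_ks_k\to\infty$, the bounded function $\Delta$ tends to the alternating sum $\Delta_\infty$ of the corner values of $c$. From (1), this sum is $2\theta$ for $j=2$ and $\theta^2(1+3e^{-\theta})/\gamma$ for $j=3$. Both are nonzero.

We have $sf(s)\sim1/(\pi s)$, and the region in which some $s_k$ stays bounded contributes $O(\log^{j-1}T)$. Therefore
$$\mathbb E\big[\zeta\,1_{\{|\zeta|\le T\}}\big]\sim\frac{\Delta_\infty}{j!\,\pi^j}\log^jT.\tag{7}$$

Suppose that the multi-index is unbalanced. By Lemma 3.1(a), $\Lambda=\sigma_1\cdots\sigma_j$ does not agree on $S$ with a homogeneous polynomial of degree $j$. Hence there are finitely many points $x_r\in S\setminus\{0\}$ and weights $w_r$ such that $\sum_rw_rP(x_r)=0$ for every such polynomial $P$, while $\sum_rw_r\Lambda(x_r)=1$.

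The variables $X_r=\prod_{k\le j}(V_k-\mu_k)^Tx_r$ then satisfy $\sum_rw_rX_r=0$, and $X_r$ has the law of $\Lambda(x_r)\zeta$. Take the expectation of this identity on the event $\{\max_r|X_r|\le T\}$. Replacing that event by $\{|X_r|\le T\}$ in the $r$th term causes an error $O(\log^{j-1}T)$. By (7), we obtain $0=\Delta_\infty+o(1)$, a contradiction. □

### Appendix C: Proof of Lemma 4.3

Recall that $1-F(\delta t)\sim\delta^{-\nu}(1-F(t))$. For Gumbel and Joe copulas, $1-C(1-u,1-v)\sim(u^\theta+v^\theta)^{1/\theta}$ as $u,v\to0$ at comparable rates. It follows that
$$\lim_{t\to\infty}\mathbb P(\xi_2\le\delta t\mid\xi_1>t)=(1+\delta^{-\nu\theta})^{1/\theta}-\delta^{-\nu},\tag{8}$$
and the right side tends to zero as $\delta\downarrow0$. These copulas also satisfy $C(u,u)=o(u)$ and $C(u,v)\ge uv$. Hence
$$\lim_{t\to\infty}\mathbb P(|\xi_2|>\delta't\mid\xi_1<-t)=0\qquad\text{for every }\delta'>0.\tag{9}$$
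For Clayton copulas, replace $V$ by $-V$. Then (9) holds, and (8) holds with right side $1-(1+\delta^{\nu\theta})^{-1/\theta}$, which again tends to zero.

Suppose that $V$ realizes one of these copulas. Choose linearly independent $x_0,x_2\in S$, and put $x_1=(x_0+x_2)/2$. The event
$$A_t=\{\xi_1(x_0)<-t,\ \ \xi_1(x_1)<-t,\ \ \xi_1(x_2)>t\}$$
has the form $\{V_1-\mu_1\in t\mathcal O\}$ for a nonempty open set $\mathcal O$. The Student density has order $|v|^{-\nu-d}$ at infinity. Thus $\mathbb P(A_t)\ge c_0(1-F(t))$ for some $c_0>0$ and all large $t$.

Fix $\delta$ so that the limit in (8) is less than $c_0$. By (8) and (9), for every $\delta'>0$ and all large $t$, the inequalities
$$\xi_2(x_2)>\delta t,\qquad|\xi_2(x_0)|\le\delta't,\qquad|\xi_2(x_1)|\le\delta't$$
hold simultaneously with positive probability. For small $\delta'$, they contradict the identity
$$\sigma_2(x_2)\xi_2(x_2)=2\sigma_2(x_1)\xi_2(x_1)-\sigma_2(x_0)\xi_2(x_0).\qquad\square$$
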